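# Identifiability of Higher-order Cognitive Diagnostic Models without Pure Items in Large Sparse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order general-response cognitive diagnostic model (HO-GRCDM) links item responses to $K$ binary attributes, and links the attributes to $D$ Gaussian traits through a probit model. The identifiability theorem of Liu, Lee and Gu (2025) requires two pure items and a third item for every attribute, known anchor items, and a known higher-order loading pattern. We remove all of these requirements for large designs with at most $r$ attributes per item. We assume that the attributes satisfy an explicit separation condition, and that the design still spans the trait space after any $N(D,r)$ attributes are deleted together with their items. The model is then identifiable, up to relabeling and rotation, among all models with the same bound $r$ and no more attributes or traits. This covers designs with no pure item and only $K/r$ items. The constant $N(D,r)$ is finite but not explicit. A second theorem keeps the anchor items and has explicit conditions. It contains the theorem of Liu, Lee and Gu, and for a single trait and $K\ge4$ it lowers the required number of items from $2K+1$ to $K+4$.

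**Keywords:** Cognitive Diagnostic Models; Identifiability; O-minimality; Probit Model; Q-matrix.

## 1 Introduction

Cognitive diagnostic models (CDMs) explain test responses by the mastery of binary attributes, and a Q-matrix records which attributes each item measures. Higher-order CDMs (de la Torre and Douglas, 2004) explain the attributes in turn by a few continuous traits. Liu, Lee and Gu (2025), hereafter LLG, extended these models to general response types and an unknown Q-matrix, with a probit link in the higher-order layer.

Theorem 1 of LLG is proved one layer at a time. The attribute distribution is first treated as unrestricted, or *saturated*, and is identified together with the item parameters. This step uses two identity submatrices in $Q$ (their condition A), further items that distinguish all attribute profiles (their condition B), and a known anchor item for each attribute. The probit parameters are then recovered under a known subscale or bifactor pattern $Q^{(H)}$. LLG leave open the case in which both $Q$ and $Q^{(H)}$ are unknown.

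Later work has improved each step. For a saturated attribute distribution, Lee and Gu (2026) replace the identity submatrices by triangular ones, and Zhang, Wang and Gu (2026) obtain generic identifiability without pure items. Both results need more than $2K$ items. Lee and Gu also show that three items per attribute and non-nested columns of $Q$ are necessary in their model class. Lin and Xu (2026) characterize identifiability of $Q$ without pure items for Boolean factor models. For the upper layer, Qiao, Chen and Ying (2024) identify an unknown bifactor pattern.

Two other lines of work are close to ours. Dependence among attributes can make two pure items per attribute sufficient (Kern and Culpepper, 2020; Gu, 2022). In item response models with nonparametric components, the ambiguity in the parameters vanishes as the test length grows (Douglas, 2001; Cui and Xu, 2026).

We use the probit layer to identify the measurement layer, and make three contributions.

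*First*, Theorem 1 gives exact identifiability with no pure items, no anchor items and no knowledge of $Q^{(H)}$. It applies to sufficiently large designs with separated attributes and a bounded number of attributes per item. An attribute may be measured only once, and columns of $Q$ may coincide. For such designs, and with a mild extra condition in the bifactor case, Corollary 1 settles the open case of LLG.

*Second*, Theorem 2 gives explicit conditions for designs of any size with known anchor items. It contains both parts of LLG's theorem. Under a known subscale structure it can leave all but four attributes with a single item.

*Third*, Proposition 1 gives a transcendence property of the probit link, which takes the place of pure items in the proof of Theorem 1.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows the references.

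## 2 Model Setup

### 2.1 Bottom Data Layer

Given the attribute profile $\mathbf A=\alpha\in\{0,1\}^K$, the responses $R^1,\dots,R^J$ are independent, with $R^j\sim P_{j,\alpha}$. The *item distributions* $P_{j,\alpha}$ are arbitrary, and the response type may vary across items.

Item $j$ *measures* attribute $k$, written $q_{jk}=1$, if changing $\alpha_k$ alone changes $P_{j,\alpha}$ for some $\alpha$. Put $\mathcal K_j=\{k:q_{jk}=1\}$. In every model considered, each attribute is measured by some item. An item is *pure* if $|\mathcal K_j|=1$. An *anchor* for attribute $k$ is an item known in advance to have $\mathcal K_j=\{k\}$.

This class contains the DINA, main-effect and all-effect models of LLG. In those models the item distributions determine the coefficients $\beta$ and any dispersion parameters.

### 2.2 Latent Layers

Let $\theta\sim N(0,\Sigma)$ in $\mathbb R^D$, where $\Sigma=(\sigma_{dd'})$ is positive definite with unit diagonal. Given $\theta$, the attributes are independent, with
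$$P(A_k=1\mid\theta)=\Phi(\lambda_0^k+\theta^\top\lambda_1^k).$$
Let $\Lambda$ be the $K\times D$ matrix with rows $\lambda_1^k$, and let $\pi_\alpha=P(\mathbf A=\alpha)>0$.

In a *subscale* model the attributes form $D$ groups, and group $d$ loads on $\theta_d$ only. In a *bifactor* model they form $D-1$ groups. Each group loads on $\theta_1$ and on a trait of its own, and $\theta_1$ is uncorrelated with the other traits. The matrix $Q^{(H)}$ records the loading pattern.

Write $\theta=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and set
$$\ell_k=\Sigma^{1/2}\lambda_1^k,\qquad x_k(\xi)=\lambda_0^k+\ell_k^\top\xi,\qquad p_k=\Phi(x_k).$$
The standard normal densities on $\mathbb R$ and $\mathbb R^D$ are $\phi$ and $\varphi$.

## 3 Identifiability

A *competing model* is a model with the same response distribution as the true one. Its components carry a tilde.

**Definition 1.** A *relabeling* permutes the attributes and replaces some $A_k$ by $1-A_k$, which changes $x_k$ to $-x_k$. The *signature* of attribute $k$ is the pair $(|\lambda_0^k|,\|\ell_k\|)$.

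Relabeling does not change the response distribution. The monotonicity condition (15) of LLG singles out the profile that masters all attributes of an item. If both models satisfy it, the relabelings below are just permutations.

### 3.1 A Property of the Probit Link

**Proposition 1.** *Let $y_1,\dots,y_n$ be nonconstant analytic germs in one variable, with $y_i\ne\pm y_l$ for $i\ne l$. Let $\tau$ be the transcendence degree of $\mathbb C(y_1,\dots,y_n)$ over $\mathbb C$. Then at least $n+1-\tau$ of the germs $\Phi(y_i)$ are algebraically independent over $\mathbb C(y_1,\dots,y_n,\phi(y_1),\dots,\phi(y_n))$.*

This is an analogue for $\Phi$ of the theorem of Ax (1971) on the exponential function, and we prove it by his method. Blázquez-Sanz et al. (2021) give general results of this type for differential equations. We use the proposition to show that no nonlinear change of the traits can carry many item response functions of one model onto those of another.

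### 3.2 Large Sparse Designs without Pure Items

We need a separation condition and a redundancy condition.

**S.** The $K$ signatures are distinct, and both entries of each signature are nonzero.

**R($N$).** For every set $C$ of at most $N$ attributes, the vectors $\{\ell_k: k\in\mathcal K_j \text{ for some } j \text{ with } \mathcal K_j\cap C=\emptyset\}$ span $\mathbb R^D$.

Condition S excludes an explicit null set of higher-order parameters. Condition R resembles the row-deletion condition of Anderson and Rubin (1956).

**Theorem 1.** *For all $D,r\ge1$ there is an integer $N=N(D,r)$ with the following property. Let the true model have $D$ traits and at most $r$ attributes per item, and let it satisfy S and R($N$). Let a competing model have at most $D$ traits and at most $r$ attributes per item. Suppose that it either has at most $K$ attributes or satisfies S.*

*Then $\tilde K=K$ and $\tilde D=D$. After a relabeling, the two models have the same Q-matrix, the same item distributions, the same intercepts $\lambda_0^k$, and the same matrix $\Lambda\Sigma\Lambda^\top$.*

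The constant does not depend on $J$, $K$, the response types or the parameter values. The competing model need not satisfy R. With an unrestricted loading pattern, $\Lambda\Sigma\Lambda^\top$ is all that can be identified, because the traits can be rotated. The two structures of LLG remove this freedom even when their patterns are unknown.

**Corollary 1.** *In Theorem 1, suppose that one of the following holds.*

*(a) Both models are subscale models.*

*(b) Both are bifactor models, $D\ge3$, and each true group contains three attributes with pairwise non-proportional slope vectors.*

*Then $\Lambda$, hence its zero pattern, and $\Sigma$ also agree, up to the order and signs of the traits.*

Condition R asks little of $Q$. Suppose that each attribute is measured by at most $c$ items. The items that meet $C$ then involve at most $crN$ attributes. So R($N$) holds if $\Lambda$ retains rank $D$ after any $crN$ rows are deleted.

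For example, let $Q=I_J\otimes\mathbf 1_r^\top$ with $r\ge2$, and take a subscale model that satisfies S and has more than $rN$ attributes per trait. This design has no pure item, measures every attribute once, and has $J=K/r$. Theorem 1 identifies it even from binary responses.

**Remark 1.** Neither condition can simply be dropped.

- Suppose two attributes have the same $x_k$ and are measured only by one common item. Its distributions at the patterns $(0,1)$ and $(1,0)$ then enter the response distribution only through their average.
- Suppose all items but the last are DINA items requiring attribute 1, and the last item measures attributes 1 and 2. When $A_1=0$, the other items carry no further information. The last item's distributions at $(0,0)$ and $(0,1)$ therefore enter only through one mixture, however many attributes there are.

### 3.3 Designs of Any Size with Anchor Items

Now let items $1,\dots,K$ be anchors, with the other rows of $Q$ unknown. Call an attribute *doubled* if the true Q-matrix has a second pure item for it.

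In a subscale model, call groups $d\ne d'$ *adjacent* if $\sigma_{dd'}\neq0$. A group is a *source* if it has four doubled attributes, or if it has three and an adjacent group has two. A group is *reachable* if it ends a path $d_0,\dots,d_n$ of adjacent groups, $n\ge0$, where $d_0$ is a source and each of $d_0,\dots,d_{n-1}$ has at least three attributes.

**Theorem 2.** *Let $K$ and the anchors be known. Suppose that every attribute satisfies at least one of the following conditions.*

*E1. It is doubled and is measured by at least three items.*

*E2. The model is a subscale model with known $Q^{(H)}$ and nonzero true slopes, and the attribute belongs to a reachable group.*

*Then $Q$, the item distributions and $\pi$ are identifiable, up to replacing some $A_k$ by $1-A_k$. Hence the whole model is identifiable whenever $\pi$ determines the higher-order parameters.*

Conditions A and B of LLG imply E1 for every attribute: apply B to two profiles that differ in one coordinate. Their remaining conditions serve to recover the higher-order parameters from $\pi$. Theorem 2 therefore contains both parts of their Theorem 1.

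The gain comes from E2. With one trait and $K\ge4$, the anchors and four more pure items suffice. For two correlated groups of sizes four and three, as in LLG's application, 11 items suffice where A and B require at least 15.

No argument through the saturated model can give this. If a binary anchor is the only item measuring an attribute, a small change in its success probabilities can be offset by a change in an unrestricted $\pi$.

## 4 Discussion

The probit layer can identify designs that the saturated model cannot. Theorem 1 shows this without pure items or anchors, and Theorem 2 shows it for small anchored designs.

The main limitation is that we have no numerical bound on $N(D,r)$. Theorem 1 needs many attributes and cannot certify a particular small test. The explicit gain in Theorem 2 is limited to subscale models, and an analogue of E2 for bifactor models is open. Our arguments also rely on Gaussian traits and the probit link, and do not cover the logit link.

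---

# Supplementary Material

## A Proofs of the Identifiability Results

Theorem 1 is proved in Sections A.1–A.4. We first show that, in a large design, two equivalent models remain equivalent when a suitable block of items is replicated indefinitely. Proposition 1 then forces the traits of the two models to differ by a rotation. Section A.5 proves Theorem 2 and is independent of the other sections.

Throughout, fix the true model and a competing one. For item $j$, consider the finitely many distributions $P_{j,\alpha}$ and $\tilde P_{j,\alpha}$, and choose a distinguishing event for each unequal pair. A generic linear combination of the indicators of these events is a bounded *score* $X_j$ that has unequal means under unequal distributions in this list.

Let $f_j(\alpha)$ and $\tilde f_j(\alpha)$ be the conditional means of $X_j$. Then $f_j$ depends on exactly the coordinates in $\mathcal K_j$, and $f_j=\tilde f_j$ implies equality of the item distributions. We extend $f_j$ to a multi-affine polynomial, so that $E[X_j\mid\xi]=f_j(p(\xi))$ with $p=(p_1,\dots,p_K)$.

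### A.1 Algebraic Independence

**Proof of Proposition 1.** Let $L$ be the field of meromorphic germs, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. Elements of $L$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $L$.

Let $\iota$ be contraction with the derivation $g\mapsto g'$, so that $\iota(dg)=g'$. The operator $\mathcal L=\iota d+d\iota$ satisfies $\mathcal L(g\omega)=g'\omega+g\mathcal L\omega$. Forms annihilated by $\mathcal L$ that are independent over $\mathbb C$ are also independent over $L$. To see this, apply $\mathcal L$ to a shortest $L$-linear relation having one coefficient equal to 1; all its coefficients must be constant.

Put $u_i=\phi(y_i)$, $w_i=\Phi(y_i)$, and
$$\eta_i=\frac{du_i}{u_i}+y_i\,dy_i,\qquad \omega_i=dw_i-u_i\,dy_i-w_i\eta_i.$$
Direct calculation gives
$$\iota\eta_i=\iota\omega_i=0,\qquad d\eta_i=0,\qquad d\omega_i=\eta_i\wedge\omega_i .$$
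Hence $\mathcal L\eta_i=\mathcal L\omega_i=0$. Let $\mathcal H$ be the $\mathbb C$-span of the $\eta_i$, and let $h=\dim\mathcal H$.

*We claim that the $\omega_i$ are independent over $\mathbb C$ modulo $\mathcal H$.* Granting this, a basis of $\mathcal H$, the $\omega_i$ and $dy_1$ are independent over $L$, since $\iota(dy_1)\ne0$. So $\mathbb C(y,u,w)$ has transcendence degree at least $h+n+1$. The $dy_i,du_i$ span the same space as the $dy_i,\eta_i$, so $\mathbb C(y,u)$ has transcendence degree at most $\tau+h$. Subtracting proves the proposition.

Suppose the claim fails. Take a relation $\sum_{i\in I}c_i\omega_i=\eta^*\in\mathcal H$ with all $c_i\neq0$ and $I$ minimal, say with $1\in I$. Applying $d$ gives $\sum_Ic_i\eta_i\wedge\omega_i=0$, and therefore
$$\sum_{i\in I\setminus\{1\}}c_i(\eta_i-\eta_1)\wedge\omega_i+\eta_1\wedge\eta^*=0.$$
By minimality, a basis of $\mathcal H$ and the $\omega_i$ with $i\in I\setminus\{1\}$ are independent. It follows that $\eta_i=\eta_1$ for $i\in I$, and that $\eta_1\wedge\eta^*=0$.

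For a nonconstant germ $g$, the germs $g$ and $e^g$ are algebraically independent, so $d(e^g)/e^g\ne dg$. Taking $g=-y_1^2/2$ shows that $\eta_1\ne0$, and hence $\eta^*=c_0\eta_1$ with $c_0\in\mathbb C$. Taking $g=(y_1^2-y_i^2)/2$ shows that $y_i^2=s+\gamma_i$ for $i\in I$, where $s=y_1^2$ and the $\gamma_i$ are constants. They are distinct because $y_i\ne\pm y_l$.

Put $v=(c_0+\sum_Ic_iw_i)/u_1$. The relation becomes
$$2\,dv=\Big(v+\sum_{i\in I}\frac{c_ie^{-\gamma_i/2}}{y_i}\Big)ds .$$
Thus $v$ is algebraic over $\mathbb C(s)$ and satisfies $2\,dv/ds-v=\sum_Ic_ie^{-\gamma_i/2}/y_i$.

The polynomials $s+\gamma_i$ are distinct primes. So the algebraic closure of $\mathbb C(s)$ has an automorphism $\sigma$ over $\mathbb C(s)$ that negates $y_1$ and fixes the other $y_i$, $i\in I$. It commutes with $d/ds$. Then $v_1=(v-\sigma v)/2$ is an algebraic function of $y=y_1$ satisfying
$$dv_1/dy=yv_1+c_1 .$$
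Every solution of this equation is entire, and an entire algebraic function is a polynomial. Since $c_1\ne0$, comparing degrees shows that no polynomial is a solution. This proves the claim. ∎

An *ogive polynomial* is a polynomial in finitely many functions $\Phi(y_l)$, with each $y_l$ affine on $\mathbb R^D$. Since $\Phi(-y)=1-\Phi(y)$, the $y_l$ can be taken nonconstant and distinct up to sign. An *orthogonal* map always means a linear one.

**Lemma 1.** *(a) If $y_1,\dots,y_n$ are nonconstant affine functions, distinct up to sign, then the $\Phi(y_l)$ are algebraically independent.*

*(b) Let $P_i$ be ogive polynomials and $T_i$ invertible affine maps with $\sum_iP_i\cdot(\varphi\circ T_i)=0$. Then the $P_i$ for which $T_i$ is orthogonal sum to zero.*

*Proof.* On almost every line the $y_l$ remain nonconstant and distinct up to sign. On such a line, each $\varphi\circ T_i$ is a constant multiple of $\phi(y)$ for a nonconstant affine $y$. Add these $y$ to the list when they are new up to sign, and apply Proposition 1 with $\tau=1$. This proves (a).

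In (b), it shows that the coefficient of each monomial in the $\Phi(y_l)$ vanishes on almost every line, and hence everywhere. That coefficient is a linear combination of the $\varphi\circ T_i$. Pairwise non-proportional Gaussian functions are linearly independent. Finally, $\varphi\circ T_i$ is proportional to $\varphi$ only if $T_i$ is orthogonal, and then it equals $\varphi$. ∎

We will use the following consequence of (a).

**(M)** In a model satisfying S, suppose $f_j(p)$ equals an ogive polynomial built from affine functions $y_l$. Then each $x_k$ with $k\in\mathcal K_j$ equals $\pm y_l$ for some $l$.

### A.2 Replicating a Block of Items

We call a set or function *definable* if it is definable in the Pfaffian closure of the real field. We use three facts. The first two are from Speissegger (1999), and the third is the analytic cell decomposition of Lion and Speissegger (2000).

- **O1.** Semialgebraic sets and the exponential function are definable. Definability is preserved by Boolean operations, products and projections, and hence by composition and differentiation.
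- **O2.** A $C^1$ function on a connected open definable set is definable if its partial derivatives are definable and $C^1$.
- **O3.** Every definable subset of $\mathbb R^q\times\mathbb R^n$, $q\ge0$, is a finite union of definable sets whose nonempty fibers over $\mathbb R^q$ are connected analytic submanifolds of $\mathbb R^n$.

The next lemma is a chain condition of the kind studied by Pillay and Srour (1984). Sontag (2002) uses related dimension arguments for identification from finitely many experiments.

**Lemma 2.** *(a) The common zero set of a sequence of definable analytic functions on $\mathbb R^n$ is the common zero set of finitely many of them.*

*(b) Let $h$ be definable and analytic on $\mathbb R^n\times\mathbb R^q$. Call $(v_1,y_1),\dots,(v_t,y_t)$ a chain if $h(v_i,y_i)\ne0$ for all $i$ and $h(v_i,y_l)=0$ for $i<l$. Then chains have bounded length.*

*Proof.* Let $\dim Z$ be the largest dimension of an analytic submanifold contained in $Z$, with $\dim\emptyset=-1$. On a connected analytic manifold, an analytic function either vanishes identically or has a zero set of smaller dimension.

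(a) We show by induction on $\dim Z$ that finitely many of the functions suffice on any definable $Z$. By O3 we may take $Z$ to be a connected analytic manifold. Either all the functions vanish on $Z$, or one of them cuts $Z$ down to a definable set of smaller dimension.

(b) Let $(Z_c)$ be a definable family of sets of dimension at most $e$. We show by induction on $e$ that chains with all $v_i$ in a single $Z_c$ have length bounded uniformly in $c$. The case $e=-1$ is trivial.

A subsequence of a chain is a chain, so by O3 we may assume that each nonempty $Z_c$ is a connected analytic manifold. Let $Z_{c,y}=\{v\in Z_c:h(v,y)=0\}$ if this is a proper subset of $Z_c$, and let $Z_{c,y}=\emptyset$ otherwise. This is a definable family of dimension at most $e-1$. A chain of length $t$ in $Z_c$ has $v_1,\dots,v_{t-1}\in Z_{c,y_t}$, which completes the induction. ∎

Fix $D$ and $r$, and put $m=2D^2$. Let $\mathcal P$ be the family of ogive polynomials that are multi-affine in $mr$ functions $\Phi(y_l)$, where the $y_l$ are arbitrary affine functions. We parametrize its members by their coefficients, which range over a fixed Euclidean space. Let $a$ range over $2^{mr}$ indices.

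A *block datum* $v=(F,(G^a)_a)$ consists of maps $\mathbb R^D\to\mathbb R^m$ with coordinates in $\mathcal P$. A *target datum* $w=(W,(W^a)_a,(\rho_a)_a)$ consists of members of $\mathcal P$. A hat prepends the coordinate 1, so that $\hat F=(1,F)$. We call $(w;v_1,\dots,v_n)$ *balanced* if, for standard normal $\xi$,
$$E\big[\hat W\otimes\hat F_1\otimes\cdots\otimes\hat F_n\big]=\sum_aE\big[\rho_a\,\hat W^a\otimes\hat G_1^a\otimes\cdots\otimes\hat G_n^a\big].\tag{1}$$
Deleting or permuting the $v_i$ preserves balance. We call $v$ *replicable for $w$* if $(w;v,\dots,v)$ is balanced for every number of copies.

**Lemma 3.** *There is $N_0=N_0(D,r)$ such that, in every balanced list $(w;v_1,\dots,v_M)$, all but at most $N_0$ of the $v_i$ are replicable for $w$.*

*Proof.* *Step 1: the moments are definable and analytic.* Let $\Psi_s(b,C)$ be the distribution function of $N(0,C)$ at $b\in\mathbb R^s$, for positive definite $C$. We argue by induction from $\Psi_0=1$.

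Conditioning on coordinate $i$ expresses $\partial\Psi_s/\partial b_i$ as a normal density times $\Psi_{s-1}$, evaluated at rational functions of $(b,C)$. By the identity of Plackett (1954), $\partial\Psi_s/\partial C_{il}=\partial^2\Psi_s/\partial b_i\partial b_l$, with a factor $1/2$ when $i=l$. All first derivatives are thus definable and analytic. So $\Psi_s$ is analytic, and it is definable by O2.

If $B$ has rows $\beta_i^\top$, then
$$E\prod_{i=1}^s\Phi(b_i+\beta_i^\top\xi)=\Psi_s(b,I+BB^\top).$$
Hence the squared norm $\Delta_n(w;v_1,\dots,v_n)$ of the difference of the two sides of (1) is definable and analytic. It is also symmetric in the $v_i$.

*Step 2: finitely many copies suffice.* The zero sets of $(w,v)\mapsto\Delta_n(w;v,\dots,v)$ decrease with $n$. By Lemma 2(a), there is $n=n(D,r)\ge1$ such that $\Delta_n(w;v,\dots,v)=0$ implies replicability.

*Step 3: from distinct blocks to copies.* Put $h(v,y)=\Delta_n(w;v,v^{(2)},\dots,v^{(n)})$ with $y=(w,v^{(2)},\dots,v^{(n)})$. Let $t_0\ge1$ bound the length of its chains. Say that an index set $I'$ *controls* $i$ if every function $h(\cdot,y)$ that vanishes at all $v_l$, $l\in I'$, also vanishes at $v_i$.

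Every index set of size at least $t_0$ has a subset of size $t_0$ that controls all its members. Indeed, successively choosing an index not controlled by the earlier choices produces a chain. This process stops within $t_0$ steps, and the chosen set can then be enlarged to size $t_0$.

Put $N_0=nt_0$, and let $I$ be any set of more than $N_0$ indices. Choose disjoint subsets $I_1,\dots,I_n$ of size $t_0$ such that $I_s$ controls $I\setminus(I_1\cup\dots\cup I_{s-1})$. Some $i\in I$ is left over, and every $I_s$ controls it.

By balance, $\Delta_n(w;v_{i_1},\dots,v_{i_n})=0$ for all $i_s\in I_s$. Since $I_1$ controls $i$, the first argument may be replaced by $v_i$, for all $i_2,\dots,i_n$. By symmetry we may then replace the second argument, and so on. We obtain $\Delta_n(w;v_i,\dots,v_i)=0$. So every set of more than $N_0$ indices contains a replicable one. ∎

### A.3 Rigidity of a Block

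In this section the true model satisfies S. A *frame* is a list of $D$ items, each with one *marked* attribute that it measures, such that the $D$ marked vectors $\ell_k$ are linearly independent. A *block* consists of $2D$ frames whose $m$ items have pairwise disjoint sets $\mathcal K_j$. Its *map* $F:\mathbb R^D\to\mathbb R^m$ has coordinates $f_j(p)$.

**Lemma 4.** *Let $F$ be the map of a block.*

*(a) The open set $\mathcal U$ on which the Jacobian of $F$ has rank $D$ has a null complement.*

*(b) Let $G:\mathbb R^D\to\mathbb R^m$ have ogive polynomials as coordinates. Every analytic map $T$ on a ball with $G\circ T=F$ is the restriction of an invertible affine map. Only finitely many such affine maps exist.*

*(c) Let $\mathcal S$ be the finite group of invertible affine maps $S$ with $F\circ S=F$. For every $Z\subseteq\mathcal U$, the sets $F^{-1}(F(Z))$ and $\mathcal SZ$ differ by a null set.*

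*Proof.* Call $\xi_0$ *generic* if two conditions hold. First, the values $x_k(\xi_0)$ are distinct up to sign. Second, $\partial_kf_j(p(\xi_0))\ne0$ for every item $j$ of the block and its marked attribute $k$. By S and Lemma 1(a), almost every point is generic. Let $y_l$ be the affine functions occurring in $G$.

*Claim.* Let $\xi(z)$ and $\zeta(z)$ be analytic curves with $\xi(0)$ generic and $F(\xi(z))=G(\zeta(z))$. Then in some frame, every marked $x_k(\xi(z))$ is either constant or equal to some $\pm y_l(\zeta(z))$.

Suppose not, and select an offending marked attribute in each frame. List the nonconstant germs among all the $x_k(\xi(z))$ and $y_l(\zeta(z))$, once each up to sign, and let $n$ be their number. They generate a field of transcendence degree at most $2D$. By Proposition 1, at least $n+1-2D$ of their images under $\Phi$ are algebraically independent.

By genericity and the choice of the offenders, each selected germ differs, even up to sign, from all the other germs. The equation for its item is affine in $\Phi(x_k(\xi(z)))$, with a coefficient that is nonzero at $z=0$. That equation involves no other selected attribute, because the sets $\mathcal K_j$ are disjoint. So the $2D$ selected images lie in the field generated by the other $n-2D$. This contradiction proves the claim.

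(a) Suppose the maximal rank of $F$ is below $D$. At a generic point of maximal rank, the constant rank theorem gives a nonconstant analytic curve $\xi(z)$ along which $F$ is constant. Apply the claim with $G=F$ and $\zeta(z)\equiv\xi(0)$. All marked $x_k(\xi(z))$ of some frame are then constant, so $\xi(z)$ is constant, a contradiction. Hence some $D\times D$ minor is a nonzero analytic function.

(b) Take a smaller ball centered at a generic point $\xi_0$. For almost every direction $u$, all marked $x_k$ are nonconstant along $\xi(z)=\xi_0+zu$. Apply the claim with $\zeta=T\circ\xi$. For some frame, indices $l(k)$ and signs $\epsilon_k$, we obtain
$$x_k=\epsilon_k\,y_{l(k)}\circ T\quad\text{for all marked }k\text{ of the frame}\tag{2}$$
along that diameter.

There are finitely many systems of the form (2). One of them therefore holds on a set of positive measure, and hence on the whole ball. Its left sides form an invertible affine map. So the affine map $(\epsilon_ky_{l(k)})_k$ is invertible too, and (2) determines $T$ as an invertible affine map.

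(c) Cover $\mathcal U$ by countably many open sets $U_i$ that $F$ embeds as analytic submanifolds $Y_i$. Let $G$ be any analytic map. Near each of its points, $G^{-1}(Y_i)$ is the zero set of an analytic function on a ball, so locally it is either null or the whole ball. Thus
$$\text{almost every point of }G^{-1}(Y_i)\text{ is an interior point.}\tag{3}$$

Take $G=F$. Almost every $\zeta$ is interior to each set $F^{-1}(Y_i)$ that contains it. Suppose such a $\zeta$ satisfies $F(\zeta)=F(\xi)$ with $\xi\in Z\cap U_i$. Then $T=(F|_{U_i})^{-1}\circ F$ is analytic near $\zeta$, with $F\circ T=F$ and $T\zeta=\xi$. By (b), $T\in\mathcal S$, so $\zeta\in\mathcal SZ$. The reverse inclusion is immediate. ∎

**Lemma 5.** *Let $v=(F,(G^a)_a)$ be replicable for $w$, where $F$ is the map of a block. Suppose each $\rho_a$ is either everywhere positive or identically zero, and discard the indices of the second kind. Then there are a set $\mathcal A$ of indices and orthogonal maps $O_a$, $a\in\mathcal A$, such that*
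$$G^a\circ O_a=F,\qquad 1=\sum_{a\in\mathcal A}\rho_a\circ O_a,\qquad W=\sum_{a\in\mathcal A}(\rho_aW^a)\circ O_a.\tag{4}$$

*Proof.* A compactly supported signed measure is determined by its moments. Replicability therefore gives, for every bounded Borel function $\psi$,
$$\int\hat W\,\psi(F)\,\varphi=\sum_a\int\rho_a\hat W^a\,\psi(G^a)\,\varphi.\tag{5}$$

*Step 1: each $G^a$ is an affine reparametrization of $F$.* The first coordinate of (5) shows that $(G^a)^{-1}(Y)$ is null whenever $Y$ is Borel and $F^{-1}(Y)$ is null. In particular, $G^a$ takes values in $F(\mathcal U)$ almost everywhere. By (3), there are a ball $V$ and an analytic map $T:V\to\mathcal U$ with $F\circ T=G^a$.

If $T$ were singular everywhere, $T(V)$ would be null by Sard's theorem. By Lemma 4(c), $F^{-1}(G^a(V))$ would then be null, and hence so would $V$. So $T$ has a local inverse somewhere. Lemma 4(b), applied to that inverse, gives an invertible affine map $T_a$ with $G^a\circ T_a=F$. By analyticity this holds on all of $\mathbb R^D$.

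*Step 2: comparing densities.* A change of variables turns (5) into $\int\psi(F)\,\mu=0$, where
$$\mu=\hat W\varphi-\sum_a|\det T_a|\,(\rho_a\hat W^a\varphi)\circ T_a .$$
Let $Z$ be open and $\mathcal S$-invariant, and let $\psi$ be the indicator of the $\sigma$-compact set $F(Z\cap\mathcal U)$. Lemma 4 gives $\int_Z\mu=0$.

Since $\mathcal S$ is finite, $|\det S|=1$ for all $S\in\mathcal S$. Each coordinate of $\sum_S\mu\circ S$ is therefore a continuous invariant function with integral zero over every such $Z$. Taking $Z$ to be the set where it is positive, and then the set where it is negative, we get
$$\sum_{S}(\hat W\varphi)\circ S=\sum_a\sum_S|\det T_a|\,(\rho_a\hat W^a\varphi)\circ(T_aS).\tag{6}$$

*Step 3: the orthogonal terms.* By Lemma 1(b), equation (6) remains true when only the terms with an orthogonal map are kept.

Let $S\in\mathcal S$ be orthogonal. By (M), each marked $x_k$ equals some $\pm x_l\circ S$. Comparing signatures gives $l=k$, and the sign is positive because $\lambda_0^k\ne0$. The marked $\ell_k$ span $\mathbb R^D$, so $S$ is the identity.

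It follows that, for each $a$, at most one of the maps $T_aS$ is orthogonal. Let $\mathcal A$ be the set of $a$ for which one is, and call that map $O_a$. For these $a$ we have $|\det T_a|=1$. Dividing by $\varphi$ gives (4). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** If $\tilde D<D$, pad the vectors $\tilde\ell_k$ with zeros.

*Step 1: choosing the blocks.* Put $M=2(N_0+2r)+1$. By the sunflower lemma (Erdős and Rado, 1960), there is $M'$, depending only on $M$ and $mr$, with the following property. Every list of $M'$ sets of size at most $mr$ has $M$ members whose pairwise intersections all equal one set $H$. Repeated sets are allowed, as one sees by adding a private element to each. Put $N=rmM'$.

Choose $mM'$ items one at a time, applying R($N$) with $C$ equal to the set of attributes of the items already chosen. At each stage some item avoids $C$ and measures an attribute whose vector lies outside the span of the marked vectors in the frame being built. We obtain $M'$ blocks, all of whose items have pairwise disjoint true attribute sets.

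Apply the sunflower lemma to the sets of *competing* attributes measured by these blocks. This leaves $M$ blocks and a set $H$ with $|H|\le mr$.

*Step 2: replication.* Fix any item $j$. Discard the blocks whose true attributes meet $\mathcal K_j$, and those whose competing attributes meet $\tilde{\mathcal K}_j\setminus H$. At most $2r$ blocks are discarded. The score $X_j$ and the score vectors of the remaining blocks are independent given $\xi$ in the true model. They are independent given $(\xi,\tilde{\mathbf A}_H)$ in the competing model.

In the true model, let $W$ and $F_i$ be the conditional means of $X_j$ and of the score vector of block $i$. Let $W^a$ and $G_i^a$ be the corresponding means in the competing model given $\xi$ and $\tilde{\mathbf A}_H=a$. Put $\rho_a=P(\tilde{\mathbf A}_H=a\mid\xi)>0$, and put $\rho_a=0$ for unused indices.

Equality of the response distributions gives (1). By Lemma 3, all but $N_0+2r$ of the $M$ blocks are replicable for item $j$. In particular, any two items have a common replicable block.

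*Step 3: the competing model satisfies S.* Apply Lemma 5 to item $j$ and a replicable block. By (M) and the last equation in (4), each $x_k$ with $k\in\mathcal K_j$ equals $\pm\tilde x_l\circ O_a$ for some $l$ and $a$.

Every attribute is measured, so each of the $K$ true signatures is also a competing signature. If $\tilde K\le K$, these are all the competing signatures, each occurring once. So the competing model satisfies S under either hypothesis of the theorem.

*Step 4: a single rotation.* By (M) and the first equation in (4), each marked $x_k$ of the block equals some $\pm\tilde x_l\circ O_a$. The signature determines $l$, and the intercept determines the sign. The marked vectors span $\mathbb R^D$, so all the $O_a$ equal one map $O$, which depends only on the block.

The second equation in (4) now reads $\sum_{a\in\mathcal A}\rho_a=1$. So $\mathcal A$ contains every pattern $a\in\{0,1\}^H$, and the third equation becomes
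$$f_j(p)=\tilde f_j(\tilde p)\circ O.\tag{7}$$

*Step 5: conclusion.* Apply (M) to (7) with the two models exchanged. Every competing signature is then a true signature, so $\tilde K=K$. Relabel the competing attributes so that signatures and intercepts agree.

By (7) and Lemma 1(a), we get $\tilde{\mathcal K}_j=\mathcal K_j$, $\tilde x_k\circ O=x_k$ for $k\in\mathcal K_j$, and $\tilde f_j=f_j$. Thus the Q-matrices and the item distributions agree.

Finally, take attributes $k$ and $l$, items that measure them, and a block replicable for both items. The same $O$ then satisfies $O^\top\tilde\ell_k=\ell_k$ and $O^\top\tilde\ell_l=\ell_l$. Hence $\tilde\ell_k^\top\tilde\ell_l=\ell_k^\top\ell_l$, and these are the entries of $\Lambda\Sigma\Lambda^\top$. This matrix has rank $D$, so $\tilde D=D$. ∎

**Proof of Corollary 1.** Let $e_1,\dots,e_D$ be the columns of $\Sigma^{1/2}$. They form a basis of unit vectors, with $\ell_k=\sum_d\lambda^k_{1,d}e_d$ and $\sigma_{dd'}=e_d^\top e_{d'}$. By Theorem 1, an orthogonal change of the competing coordinates gives $\tilde\ell_k=\ell_k$ for all $k$. It suffices to show that the two models have the same lines $\mathbb Re_d$.

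In case (a), these are the lines spanned by the $\ell_k$.

In case (b), each group lies in a plane $\operatorname{span}(e_1,e_d)$ with $d\ge2$. Three pairwise non-proportional vectors from a true group satisfy a linear relation with nonzero coefficients. Modulo $\tilde e_1$, each of them is a multiple of a single $\tilde e_d$. The relation forces any $\tilde e_d$ that occurs to occur at least twice, so only one occurs.

Each true plane is therefore a competing plane, and each model has $D-1$ planes. Two of the planes intersect in $\mathbb Re_1$, and $\mathbb Re_d$ is the orthogonal complement of that line in its plane. ∎

### A.5 Proof of Theorem 2

Rescale the scores affinely so that $f_j(\alpha)=\alpha_k$ whenever item $j$ is pure for attribute $k$ in the true model. For the anchor of attribute $k$, write $\tilde f_k(\alpha)=s_k+t_k\alpha_k$, where $t_k\neq0$.

Call $k$ *calibrated* if $\{s_k,s_k+t_k\}=\{0,1\}$. For such $k$ we replace $\tilde A_k$ by $1-\tilde A_k$ if necessary, so that $s_k=0$ and $t_k=1$.

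Define $2\times2$ matrices by $M_k(1,a)=(a-s_k)/t_k$ and $M_k(0,a)=1-M_k(1,a)$. If $k$ is calibrated, $M_k$ is the identity. Otherwise $s_k$ or $s_k+t_k$ lies outside $\{0,1\}$, so $M_k$ has a *full row*, meaning one with both entries nonzero.

Let $\mathcal J$ be a set of non-anchor items and let $\gamma\in\{0,1\}^K$. Computing $E[\prod_kM_k(\gamma_k,X_k)\prod_{j\in\mathcal J}X_j]$ in both models gives
$$\tilde\pi_\gamma\prod_{j\in\mathcal J}\tilde f_j(\gamma)=\sum_\alpha w_\gamma(\alpha)\prod_{j\in\mathcal J}f_j(\alpha),\qquad w_\gamma(\alpha)=\pi_\alpha\prod_kM_k(\gamma_k,\alpha_k).\tag{8}$$
The next two lemmas assume the subscale setting of E2.

**Lemma 6.** *Of any two doubled attributes in the same group, at least one is calibrated.*

*Proof.* Suppose that $k$ and $l$ in group $d$ are doubled and that neither is calibrated. Choose $\gamma$ so that $\gamma_k$ and $\gamma_l$ index full rows. Put
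$$\Pi(a,b)=\sum_{\alpha:\,\alpha_k=a,\ \alpha_l=b}\pi_\alpha\prod_{i\ne k,l}M_i(\gamma_i,\alpha_i),\qquad V(a,b)=M_k(\gamma_k,a)M_l(\gamma_l,b)\,\Pi(a,b).$$
Apply (8) to the four subsets of the two second pure items. This gives
$$\det V=\Big(\sum V\Big)\Big(\sum abV\Big)-\Big(\sum aV\Big)\Big(\sum bV\Big)=0.$$
Since the rows are full, $\det\Pi=0$.

By (8) with $\mathcal J=\emptyset$, the table of $\tilde\pi$ over coordinates $k$ and $l$, with the other coordinates fixed as in $\gamma$, is $M_k\Pi M_l^\top$. It is singular. So $\tilde A_k$ and $\tilde A_l$ have zero covariance given these values of the other attributes.

However, $\operatorname{Cov}(X_k,X_l)\ne0$ in the true model, so both competing slopes are nonzero. The conditional covariance above is then the covariance of two strictly monotone functions of $\tilde\theta_d$ under a positive density. It cannot be zero. ∎

The next proof combines the tetrachoric argument of Fang et al. (2021) and LLG with a sign-change argument from the theory of Chebyshev systems (Karlin and Studden, 1966).

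**Lemma 7.** *Consider four attributes, of which three lie in group $d$ and the fourth lies in $d$ or in an adjacent group. If any three of them are calibrated, so is the remaining one.*

*Proof.* Number the calibrated attributes $1,2,3$ and the remaining one $4$. In either model, the four are independent given $\theta_d=z$, with success probabilities of the form $g_i(z)=\Phi(a_iz+b_i)$. In the true model every $a_i$ is nonzero.

The first three attributes have the same joint distribution in both models. Their margins determine $b_i/\sqrt{1+a_i^2}$. A bivariate normal distribution function is strictly increasing in the correlation, so their pairwise margins determine the products $\delta_i\delta_l$, where $\delta_i=a_i/\sqrt{1+a_i^2}$. Three nonzero products determine $(\delta_1,\delta_2,\delta_3)$ up to a common sign. After changing the sign of $\tilde\theta_d$ if necessary, $\tilde g_i=g_i$ for $i\le3$.

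Put $h=g_4-s_4-t_4\tilde g_4$. Equality of the moments of the anchor scores gives
$$\int h\prod_{i\in I}g_i\;\phi=0\qquad\text{for all }I\subseteq\{1,2,3\}.\tag{9}$$
A zero of $h'$ satisfies $a_4\phi(a_4z+b_4)=t_4\tilde a_4\phi(\tilde a_4z+\tilde b_4)$. If this equation has any solution, taking the logarithm of the ratio of its two sides turns it into a polynomial equation of degree at most two. So either $h$ is constant, or $h'$ has at most two zeros and $h$ has at most three.

In the second case, let $z_1,\dots,z_n$, with $n\le3$, be the points where $h$ changes sign. Each $g_i$ is strictly monotone. So $h\prod_{i\le n}(g_i-g_i(z_i))$ has constant sign and finitely many zeros, which contradicts (9).

Hence $h$ is constant, and (9) gives $h=0$. Letting $z\to\pm\infty$ yields $\{s_4,s_4+t_4\}=\{0,1\}$. ∎

**Proof of Theorem 2.** Consider first a source group. If it has four doubled attributes, Lemma 6 shows that three of them are calibrated. Otherwise Lemma 6 gives two calibrated attributes in the group and one in an adjacent group, and Lemma 7 gives a third in the group.

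By Lemma 7, three calibrated attributes in a group force all attributes of that group and of its adjacent groups to be calibrated. Induction along a path shows that every attribute satisfying E2 is calibrated.

Let $U$ be the set of attributes that are not calibrated, and suppose that $k_0\in U$. Every $k\in U$ satisfies E1, so it has a second pure item $j(k)$. Let $l$ be a third item measuring $k_0$. It is neither an anchor nor one of the $j(k)$.

Choose $\alpha^0$ at which changing coordinate $k_0$ changes $f_l$. Choose $\gamma$ that agrees with $\alpha^0$ outside $U$ and indexes full rows on $U$. Then $w_\gamma(\alpha)\ne0$ exactly when $\alpha$ agrees with $\alpha^0$ outside $U$.

For $I\subseteq U$, apply (8) to $\{j(k):k\in I\}$, with and without item $l$. This gives
$$\sum_\alpha w_\gamma(\alpha)\big(f_l(\alpha)-\tilde f_l(\gamma)\big)\prod_{k\in I}\alpha_k=0 .$$
These monomials span all functions on $\{0,1\}^U$. So $f_l$ is constant on the profiles that agree with $\alpha^0$ outside $U$, which contradicts the choice of $\alpha^0$.

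Thus $U$ is empty and every $M_k$ is the identity. The anchors satisfy $\tilde f_k=f_k$. Equation (8) with $\mathcal J=\emptyset$ gives $\tilde\pi=\pi$, and with $\mathcal J=\{j\}$ it gives $\tilde f_j=f_j$ for every other item. The item distributions therefore agree, and so do the Q-matrices. ∎
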